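# SPURIOUS LOCAL MAXIMA IN FRACTIONAL MINIMAX DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two duals of Chandra and Kumar for minimizing the largest of a family of convex-over-concave ratios have no duality gap. We determine when this result has a local counterpart, for finitely many ratios with $C^2$ denominators and for dual points with non-negative value and positive denominators. If the denominators are proportional, every strict local maximum of either dual is global. Otherwise, suitable strongly convex numerators and one constraint give both duals infinitely many strict local maxima, with values below any prescribed fraction of the optimum. An explicit problem with $n$ variables, $2n+2$ quadratic-over-affine ratios and box constraints has at least $2^{n-1}$ non-global strict local maxima in each dual. For such data this is best possible up to the constant in the exponent. Changing one constraint of the duals removes all non-global strict local maxima.

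2020 *Mathematics subject classification*: 90C32, 90C46, 90C47.

## 1. Introduction

Tanimoto [15] introduced a dual for convex minimax problems, and Yadav and Mukherjee [16] proposed a version for the objective $\max_y f(x,y)/h(x,y)$. Chandra and Kumar [4] observed that this version fails, because the parameter $v$ in $f-vh$ must be a variable, and they gave two correct duals. Both retain a restriction from the earlier work: weight may be placed only on those $y$ that maximize the ratio at the dual point $x$. Duality of this kind has since been developed for generalized convex and nondifferentiable data; see for example [1, 8, 9, 10]. The converse theorems known to us for these models start from a global maximum of the dual.

Elsewhere in duality theory, local optimality is enough. The Hanson–Huard converse theorem for Wolfe's dual [11] uses only first order conditions and a nonsingular Hessian. The standard dual function of generalized fractional programming is semistrictly quasiconcave [2]. It is natural to ask whether the theorems of [4] can be strengthened in the same way.

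We answer this for strict local maxima and finitely many ratios, under the conventions of Section 2. For fixed $C^2$ denominators, the strengthening holds for all numerators and constraints exactly when the denominators are proportional. For quadratic data with $O(n)$ ratios and constraints, the largest possible number of non-global strict local maxima is $2^{\Theta(n)}$. The cause is the retained restriction, which selects the active ratios at the level of the primal objective and not at the level $v$. We know of no earlier study of the local maxima of these duals.

The exponential example uses the Klee–Minty cube [7]. Gärtner et al. [6] showed that a plane projection of this cube displays all its vertices. The use of a single nonconvex quadratic term to select the vertices of a cube goes back to Pardalos and Vavasis [14] and Matsui [12].

Section 2 states the problems and three lemmas. Section 3 contains the main results, and Section 4 treats special cases, including an example in one variable.

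## 2. Problem Formulation and Preliminaries

Let $Y$ be a finite set of $q$ indices. As in [4], we call the data *admissible* if:

- $f_i$, $-h_i$ $(i\in Y)$ and $g_1,\dots,g_p$ are convex and differentiable on $R^n$;
- $X=\{x:g(x)\le0\}$ is non-empty;
- $f_i\ge0$ and $h_i>0$ on $X$.

On the open convex set $\Omega=\{x:h_i(x)>0\text{ for all }i\}$ put
$$\varphi_i=f_i/h_i,\qquad F=\max_i\varphi_i,\qquad Y(x)=\{i:\varphi_i(x)=F(x)\}.$$
The primal problem is
$$\text{(P)}\qquad v^*=\inf_{x\in X}F(x).$$

Let $T$ be the simplex of probability vectors on $Y$, let $e_i$ denote unit vectors, and write
$$A=\sum_i t_i\bigl(f_i(x)-vh_i(x)\bigr),\qquad B=\mu\cdot g(x).$$
Both duals of [4] maximize $v$ over $(x,t,\mu,v)\in\Omega\times T\times R^p_+\times R_+$ subject to
$$\nabla_x(A+B)=0,\tag{1}$$
$$t_i=0\quad\text{for } i\notin Y(x).\tag{2}$$

MODEL I. The dual (D1) has the further constraints
$$A\ge0,\qquad B\ge0.\tag{3}$$

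MODEL II. The dual (D2) has the further constraint
$$A+B=0.\tag{4}$$
Equation (4) says that $v$ equals $(\sum t_if_i+\mu\cdot g)/\sum t_ih_i$, the objective used in [4].

We have made three conventions. We require $x\in\Omega$. We require $v\ge0$ in both models, whereas [4] does so only in Model II. We record the chosen indices and their weights as one vector $t$, without the bound $n+1$ on its support (but see Remark 1). Every local maximum constructed below has $x\in\Omega$, $v>0$ and just one positive weight, so it is also a local maximum without these conventions.

A feasible point is a *strict local maximum* if all other feasible points near it have smaller $v$. Such a point is a *spurious maximum* if $v<v^*$.

Dividing $f_i$ and $h_i$ by a constant $c_i>0$ does not affect these notions. Indeed, the substitution $t_i\mapsto c_it_i/\sum_l c_lt_l$, $\mu\mapsto\mu/\sum_l c_lt_l$ is a homeomorphism between the feasible sets and preserves $v$.

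THEOREM 2.1 ([4, Theorems 3.1 and 3.2]). *Suppose that $x^*$ solves (P) and that the gradients of the constraints active at $x^*$ are linearly independent. Then (D1) and (D2) have optimal solutions with $x=x^*$ and $v=v^*$.*

All our examples satisfy these hypotheses. We also need three standard facts.

LEMMA 2.1. *If (1) holds with $v\ge0$ and $A+B\ge0$, then $v\le v^*$.*

PROOF. As a function of $x$, $A+B$ is convex and has a non-negative stationary value. It is therefore non-negative everywhere. On $X$ we have $B\le0$, so $A\ge0$ and $F\ge v$ there. ∎

LEMMA 2.2. *Let $Z$ be a closed convex subset of a Euclidean space. Let $\Phi_a(x,z)$ be jointly continuous in $(a,x,z)$, convex in $x\in R^n$ and concave in $z\in Z$. Suppose that $(\bar x,\bar z)$ is an isolated saddle point of $\Phi_{\bar a}$. Then, for $a$ near $\bar a$, $\Phi_a$ has a saddle point which tends to $(\bar x,\bar z)$ as $a\to\bar a$, and the saddle value is continuous in $a$.*

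PROOF. Take a compact convex neighbourhood $U\times V$ of $(\bar x,\bar z)$ in $R^n\times Z$. By the minimax theorem, $\Phi_a$ has a saddle point on $U\times V$, and its value is continuous in $a$. By convexity, any such saddle point close to $(\bar x,\bar z)$ is a saddle point on $R^n\times Z$.

Hence $(\bar x,\bar z)$ is isolated in the saddle set of $\Phi_{\bar a}$ on $U\times V$. That set is convex, so it is a single point. Since limits of saddle points are saddle points, the lemma follows. ∎

LEMMA 2.3. *A $C^2$ (or $C^\infty$) function with positive definite Hessian at $\bar x$ agrees near $\bar x$ with a strongly convex function on $R^n$ of the same smoothness.*

PROOF. Write the function as $Q+E$, where $Q$ is its second order Taylor polynomial at $\bar x$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. The Hessian of $\chi((x-\bar x)/\delta)E(x)$ tends uniformly to zero as $\delta\to0$. Add this function to $Q$, with $\delta$ small. ∎

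## 3. Local Duality

Put $\Psi(x,v)=\max_i(f_i(x)-vh_i(x))$, the objective of the parametric subproblem in [5]. Let (D1′) and (D2′) be the duals obtained on replacing (2) by
$$t_i=0\quad\text{whenever } f_i(x)-vh_i(x)<\Psi(x,v).\tag{2′}$$
Conditions (2) and (2′) agree when $v=F(x)$. In view of Lemma 2.1, Theorem 2.1 therefore holds for the new duals. They also satisfy a local converse, without any constraint qualification.

THEOREM 3.1. *For admissible data, if $(\bar x,\bar t,\bar\mu,\bar v)$ is a strict local maximum of (D1′) or (D2′), then $\bar x$ solves (P) and $\bar v=v^*$.*

PROOF. Conditions (1) and (2′) say that $(x,t)$ is a saddle point of $A+B$ on $R^n\times T$, and they imply $A=\Psi(x,v)$. Let $\bar A,\bar B$ be the values at the given point. Then
$$\Psi(x,\bar v)+\bar\mu\cdot g(x)\ge\bar A+\bar B\qquad(x\in R^n).\tag{5}$$
It suffices to prove that $\bar x\in X$ and $\bar A\le0$, for then $F(\bar x)\le\bar v\le v^*$.

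*Model II.* Nearby saddle points for the parameters $(\bar\mu,\bar v)$ have value zero and so are feasible. By strictness, $(\bar x,\bar t)$ is an isolated saddle point, and Lemma 2.2 applies. Let $m(\mu,v)$ be the saddle value.

Suppose that the conclusion fails. If some $g_j(\bar x)>0$, put $d=e_j$. Otherwise $\bar A>0$ and $\bar B<0$, and we put $d=-\bar\mu$. In both cases $d\cdot g(\bar x)>0$, and $\mu_\epsilon=\bar\mu+\epsilon d\ge0$ for small $\epsilon>0$.

Applying (5) at the perturbed saddle point gives $m(\mu_\epsilon,\bar v)>0$. For fixed small $\delta>0$ and sufficiently small $\epsilon<\delta$,
$$m(\mu_\epsilon,\bar v+\delta)\le\Psi(\bar x,\bar v+\delta)+\mu_\epsilon\cdot g(\bar x)<0.$$
Thus $m(\mu_\epsilon,v)=0$ for some $v\in(\bar v,\bar v+\delta)$. The corresponding saddle points are feasible and tend to the given point as $\delta\to0$, a contradiction.

*Model I, $\bar\mu=0$.* Nearby saddle points for $(0,\bar v)$ are again feasible, so Lemma 2.2 applies. If $\bar A>0$, a small increase of $v$ with $\mu=0$ gives a better feasible point. If $g_j(\bar x)>0$, the saddle point for $(\epsilon e_j,\bar v)$ has $B>0$, and $A\ge\bar A$ by (5). It is another feasible point with the same value. Both possibilities contradict strictness.

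*Model I, $\bar\mu\ne0$.* For $(\nu,b)$ near $(\bar\mu,\bar B)$ with $\nu\ge0$, consider
$$\Phi(x;t,\lambda)=\sum_it_i\bigl(f_i(x)-\bar vh_i(x)\bigr)+\lambda\bigl(\nu\cdot g(x)-b\bigr),\qquad(t,\lambda)\in T\times R_+.$$
A saddle point with $\lambda>0$ has $\nu\cdot g(x)=b$. The point $(x,t,\lambda\nu,\bar v)$ then satisfies (1) and (2′), and by (5),
$$B=\lambda b,\qquad A\ge\bar A+\bar B-\bar\mu\cdot g(x).\tag{6}$$
For $(\nu,b)=(\bar\mu,\bar B)$, it follows that saddle points near $(\bar x;\bar t,1)$ give feasible points. Since $\bar\mu\neq0$, distinct saddle points give distinct feasible points. So this saddle point is isolated, and Lemma 2.2 applies.

If $\bar A+\bar B>0$, take $\nu=\bar\mu$ and $b\in[0,\bar A+\bar B]$ close to, but different from, $\bar B$. By (6) we get a nearby feasible point with value $\bar v$ and $x\ne\bar x$. Hence $\bar A=\bar B=0$.

If now $g_j(\bar x)>0$, take $\nu=\bar\mu+\epsilon e_j$ and $b=0$. Then (6) gives $B=0$ and $A\ge\epsilon g_j(x)>0$, again contradicting strictness. So $\bar x\in X$. ∎

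For the original duals, the outcome is decided by the denominators.

THEOREM 3.2. *Let $h_i$ $(i\in Y)$ be concave and differentiable on $R^n$, and of class $C^2$ on $\Omega\ne\emptyset$.*

(a) *If the $h_i$ are constant multiples of one another on $\Omega$, then neither (D1) nor (D2) has a spurious maximum, for any admissible $f$ and $g$.*

(b) *Otherwise, for every $\epsilon\in(0,1)$ there are strongly convex $C^2$ numerators and one quadratic constraint such that the data are admissible and each of (D1) and (D2) has infinitely many strict local maxima with $0<v<\epsilon v^*$.*

PROOF. (a) After rescaling, the denominators coincide on $\Omega$. Then (2) and (2′) are the same, and Theorem 3.1 applies.

(b) Since $\Omega$ is connected, two of the gradients $\nabla\log h_i$ differ at some point. After translating, relabelling and rescaling, we may assume that this point is $0$, that $h_1(0)=h_2(0)=1$, and that $a_i=\nabla h_i(0)$ satisfy $a_1\ne a_2$ and $|a_1|\ge|a_2|$. Then
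$$|a_1|^2>0,\qquad a_1\cdot(a_1-a_2)>0.\tag{7}$$

Put $\bar v=\epsilon/3$ and $\theta=1-\bar v$. Let $f_1$ be the quadratic with
$$f_1(0)=1,\qquad\nabla f_1(0)=\bar va_1,\qquad\nabla^2f_1=\lambda I+\bar v\nabla^2h_1(0).$$
Let $\psi(z)=e^{-1/z^2}\sin(1/z)$, with $\psi(0)=0$, and define near $0$
$$f_2(x)=h_2(x)\bigl(\varphi_1(x)+\psi(a_1\cdot x)\bigr).$$
Then $f_2(0)=1$ and $\nabla f_2(0)=a_2-\theta a_1$, and $\nabla^2f_2(0)-\lambda I$ is independent of $\lambda$. Fix $\lambda>0$ so large that both Hessians are positive definite at $0$, and extend $f_2$ by Lemma 2.3. For all other indices put $f_i=|x|^2$.

Let $g=|x|^2-\rho^2$, with $\rho>0$ so small that the data are admissible and $\varphi_1\ge1/2$ on $X$. Thus $v^*\ge1/2$. Near $0$ we have $Y(x)\subset\{1,2\}$, so we may write $t=(1-\tau)e_1+\tau e_2$. Moreover,
$$1\in Y(x)\iff\psi(a_1\cdot x)\le0.\tag{8}$$

We work near $(x,\tau,v)=(0,0,\bar v)$. In Model I we have $g<0$ and $A>0$ there, so (3) just says that $\mu=0$. Put $\bar\mu=0$. Equation (1) holds at the base point, and its Jacobian in $x$ is $\lambda I$.

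In Model II, equations (1) and (4) hold at the base point with $\bar\mu=\theta/\rho^2>0$. Their Jacobian in $(x,\mu)$ is block diagonal, with blocks $(\lambda+2\bar\mu)I$ and $-\rho^2$.

In either model, the implicit function theorem describes all nearby solutions of these equations by $C^1$ functions of $(\tau,v)$. At the base point,
$$(\lambda+2\bar\mu)\,dx=a_1\,dv+\theta(a_1-a_2)\,d\tau.$$
By (7), both partial derivatives of $z(\tau,v)=a_1\cdot x(\tau,v)$ are positive near $(0,\bar v)$.

The numbers $z_k=1/((2k+1)\pi)$ satisfy $\psi(z_k)=0$ and $\psi'(z_k)>0$. For large $k$ there is $v_k$ with $z(0,v_k)=z_k$, and $v_k\downarrow\bar v$. By (8), the solution with parameters $(0,v_k)$ is feasible.

Any other nearby feasible point with $v\ge v_k$ would have $\tau\ge0$, and hence $z$ slightly larger than $z_k$. Then $1\notin Y(x)$ although $t_1>0$, contrary to (2). So each of these points is a strict local maximum, and $v_k<\epsilon/2\le\epsilon v^*$ for large $k$. ∎

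The Hessian of $A+B$ in $x$ is positive definite at all these maxima. A hypothesis of Hanson–Huard type therefore cannot exclude them.

REMARK 1. Part (a) remains true if $t$ may have at most $n+1$ positive entries, as in [4]. With a common denominator, $t$ enters the constraints only through (2) and $\sum t_i\nabla f_i(x)$. Given a strict local maximum of the restricted problem, let $M$ be the polytope of all $t\in T$ that are feasible together with $(\bar x,\bar\mu,\bar v)$.

If $M=\{\bar t\}$, Carathéodory's theorem and compactness show that the point is also a strict local maximum without the restriction.

Otherwise, strictness makes $\bar t$ a vertex of $M$, and interior points of an edge from $\bar t$ have at least $n+2$ positive entries. The corresponding vectors $(1,\nabla f_i(\bar x))$ have a one-dimensional space of linear relations. So there are exactly $n+2$ of them, and they span $R^{n+1}$. With $\bar x$ fixed, any sufficiently small change of $(\mu,v)$ can therefore be absorbed in (1) by weights near $\bar t$ on these indices. A small move parallel to the edge then makes one weight vanish. If $\bar x\notin X$ or $\bar A>0$, some such change preserves (3), respectively (4), without lowering $v$. Hence $\bar x\in X$ and $\bar A\le 0$, as required.

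We next show that one exceptional denominator can create exponentially many spurious maxima from very simple data.

THEOREM 3.3. *For every $n\ge2$ there is an admissible problem on a box in $R^n$ with the following properties. It has $2n+2$ ratios. One is affine, and the others have the form $(x_n^2+\text{affine})/x_n$. Each of (D1) and (D2) has $2^{n-1}$ strict local maxima with distinct positive values, all less than $\frac9{10}v^*$.*

PROOF. *The data.* For $x_n>0$ use the coordinates
$$\xi_j=x_j/x_n\quad(1\le j<n),\qquad\xi_n=1/x_n-3,$$
and set $x_0=\xi_0=0$. If $c$ is affine in $\xi$, then $x_nc$ is affine in $x$. Put
$$c_{j,\pm}=\pm\xi_j-1-\xi_{j-1}/5\qquad(1\le j\le n).$$
Let $C$ be the Klee–Minty cube on which all $c_{j,\pm}\le0$. Put $\eta=25^{-n}$ and
$$\Delta=\sum_{j=1}^n25^{j-n}\Bigl[(1+\xi_{j-1}/5)^2-\xi_j^2\Bigr]=\sum_{j=1}^n25^{j-n}\bigl(1+\tfrac25\xi_{j-1}\bigr)-\xi_n^2,\tag{9}$$
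where the second form follows by telescoping. The ratios are
$$\varphi_0=x_n+3+1/x_n,\qquad\varphi_{j,\pm}=\varphi_0+c_{j,\pm}/20,\qquad\varphi_*=\varphi_0+x_n(\Delta-\eta).$$

The first $2n+1$ ratios are given the denominator $x_n$. Thus $f_0=x_n^2+3x_n+1$, and for $i=(j,\pm)$ we have $f_i=f_0+\ell_i$, where $\ell_i=x_nc_i/20$ is affine. The last ratio is given the denominator $1$. By (9), it is the affine function
$$f_*=9-(8+\eta)x_n+\sum_{j=1}^n25^{j-n}\bigl(x_n+\tfrac25x_{j-1}\bigr).$$

Let $X=[-4,4]^{n-1}\times[1/5,1]$, described by its $2n$ linear inequalities. On $X$ we have $\varphi_0\ge5$, $c_{j,\pm}\ge-25$ and $f_*\ge2-\eta-5/3>0$. The data are therefore admissible, and $v^*\ge5$.

*The region where index $0$ is active.* We have $0\in Y(x)$ exactly when $\xi$ lies in
$$S=\{\xi\in C:\Delta\le\eta\}.$$
On $C$, induction gives $|\xi_j|\le5/4$, and every bracket in (9) is non-negative. On $S$ every bracket is consequently at most $1/25$, so $\xi_j^2\ge9/16-1/25$. Hence
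$$2/3<|\xi_j|\le5/4\qquad(\xi\in S,\ 1\le j\le n).\tag{10}$$

Fix $\sigma\in\{\pm1\}^n$ with $\sigma_n=1$. The functions $u_j=1+\xi_{j-1}/5-\sigma_j\xi_j$ are affine coordinates, non-negative on $C$. They vanish together at a vertex $\xi^\sigma$ with $3/4\le\sigma_j\xi_j^\sigma\le5/4$. Solving for $\xi_n$ gives
$$d:=\xi_n^\sigma-\xi_n=\sum_jb_ju_j,\qquad b_j=5^{j-n}\sigma_j\cdots\sigma_n.$$
The $j$th bracket in (9) equals $u_j(u_j+2\sigma_j\xi_j)$, and the quadratic part of $\Delta$ is $-d^2$. Therefore
$$\Delta=\sum_ja_ju_j-d^2,\qquad a_j=2\cdot25^{j-n}|\xi_j^\sigma|.$$

The numbers $a_j/|b_j|=2\cdot5^{j-n}|\xi_j^\sigma|$ increase strictly with $j$. Let $k$ be the least index with $b_k>0$; it exists because $b_n=1$. Put $\alpha=a_k/b_k$. Then
$$\Delta=\alpha d-d^2+\sum_{j\ne k}(a_j-\alpha b_j)u_j,\qquad a_j-\alpha b_j>0\quad(j\neq k).\tag{11}$$
Since $\alpha\ge\frac32\cdot5^{1-n}$, we have $\alpha^2/4>\eta$. Let $\hat d\in(0,\alpha/2)$ satisfy $\alpha\hat d-\hat d^{\,2}=\eta$. Let $\hat\xi$ be the point with $d=\hat d$ and $u_j=0$ for $j\ne k$.

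On the segment from $\xi^\sigma$ to $\hat\xi$ we have $u\ge0$ and $\Delta\le\eta$. A point of this segment with all $\sigma_j\xi_j\ge0$ lies in $S$ and so satisfies (10). By continuity, the whole segment lies in $S$ and has sign vector $\sigma$.

Let $\hat x$ correspond to $\hat\xi$, and put $z=\hat x_n$. By (11), every other point of $S$ near $\hat\xi$ has $d<\hat d$. Equivalently,
$$x\text{ near }\hat x,\quad0\in Y(x),\quad x\ne\hat x\quad\Longrightarrow\quad x_n<z.\tag{12}$$
By (10), $4/17\le z<3/11$ and $|\hat x_j|<15/44$ for $j<n$. In particular, $\hat x$ is interior to $X$.

A section of $S$ with $\xi_n$ fixed is convex by (9), so by (10) it has only one sign vector. Thus different choices of $\sigma$ give different values of $z$.

*A test point.* Let $x^\circ=(0,\dots,0,1/3)$, which corresponds to $\xi=0$. Put
$$x'=\hat x+\kappa(x^\circ-\hat x),\qquad\kappa=\frac{1-z}{1/3-z}\in(1,12).$$
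Then $x_n'=1$, and $|x_j'|<11\cdot15/44<4$ for $j<n$. So $x'\in X$, and only the constraint $x_n\le1$ is active there.

If $i=(j,\pm)\in Y(\hat x)$, then $\ell_i(\hat x)=0>\ell_i(x^\circ)$, and hence
$$\ell_i(x')<0.\tag{13}$$
Also $f_*(\hat x)=\varphi_0(\hat x)>5$ and $f_*(x^\circ)<\varphi_0(x^\circ)+25/72$. The affine function of $x_n$ that agrees with $\varphi_0$ at $z$ and $1/3$ takes the value $7-2/z$ at $1$. Therefore
$$f_*(x')<7-\frac2z+\frac{25\kappa}{72}<7-\frac{22}3+\frac{25}6<4.\tag{14}$$

At any feasible point with $(x,t)$ near $(\hat x,e_0)$, index $0$ is active and $t$ is supported on $Y(\hat x)$. The sums below run over the indices $(j,\pm)\in Y(\hat x)$.

*Model I.* The point with $x=\hat x$, $t=e_0$, $\mu=0$ and $v=3+2z$ is feasible, with $A=1-z^2$. At nearby feasible points, (3) forces $\mu=0$. Taking the scalar product of (1) with $x'-\hat x$ gives
$$(1-t_*)(1-z)(v-3-2x_n)=\sum_it_i\ell_i(x')+t_*\bigl(f_*(x')-f_*(\hat x)\bigr).$$
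By (12)–(14), $v\le3+2x_n\le3+2z$, and $v=3+2z$ only if $t=e_0$ and $x=\hat x$.

*Model II.* Take $x=\hat x$, $t=e_0$ and $v=5-(1-z)^2$. Give the constraint $x_n-1\le0$ the multiplier $1-z^2$, and set the other multipliers to zero. Then $A+B$ is the function $(x_n-z)^2$, so the point is feasible.

At a nearby feasible point $(x,t,\mu,v)$, conditions (1) and (4) show that $A+B$, as a function of its first argument, is $w\mapsto(1-t_*)(w_n-x_n)^2$. Evaluation at $x'$ gives
$$(1-t_*)\bigl(v-5+(1-x_n)^2\bigr)=\sum_it_i\ell_i(x')+t_*\bigl(f_*(x')-v\bigr)+\mu\cdot g(x').$$
Since $v>4$, every term on the right is non-positive. By (12), $v\le5-(1-z)^2$. Equality forces $x=\hat x$ and $t=e_0$. It also forces all multipliers to vanish except that of $x_n\le1$, which is then fixed by (1).

We have found one strict local maximum of each dual for each $\sigma$. Finally, $z<3/11$ implies that both $3+2z$ and $5-(1-z)^2$ are less than $9/2\le\frac9{10}v^*$. ∎

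A standard critical point count, in the manner of Milnor [13], shows that the exponent has the right order.

THEOREM 3.4. *If the data are admissible polynomials of degree at most two, then each of (D1) and (D2) has at most $7^{\,n+3q+2p+5}$ strict local maxima.*

PROOF. Introduce a variable $r$. For $x\in\Omega$ and $t\in T$, the conditions
$$rh_i-f_i\ge0,\qquad t_i(rh_i-f_i)=0\qquad(i\in Y)$$
are equivalent to (2) together with $r=F(x)$. Turn each non-strict inequality into an equation by means of a squared slack variable. This gives equations of degree at most four in $N\le n+3q+2p+5$ variables. Let $P$ be the sum of their squares. A feasible point has finitely many lifts, so each strict local maximum lifts to a strict local maximum of $v$ on $\{P=0\}$.

Surround any finite collection of these lifts by small disjoint closed balls. For large $L$, the function $v-LP$ is smaller on each bounding sphere than at its centre. This persists after adding a small linear function, which by Sard's theorem can be chosen to make all real critical points nondegenerate. Each ball then contains a nondegenerate zero of a system of $N$ polynomials of degree at most seven. Bézout's theorem bounds their number by $7^N$. ∎

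There need not even be a feasible path, ascending or not, from a given dual point to an optimum.

THEOREM 3.5. *Let $n\ge2$ and let $K\subset R^n$ be non-empty and compact. There are an admissible problem, with two $C^\infty$ ratios and linear constraints, and an open ball $U$ with the following property. In each of (D1) and (D2), the points $x\in U$ that occur in feasible points form a homothetic copy of $K$, and none of those feasible points is optimal.*

PROOF. Put $f_1=1+|x|^2$, $h_1=x_n$, $h_2=1$ and $g(x)=2ne_n-x$. At $\bar x=(1,\dots,1)$, the Hessian of $\varphi_1$ is positive definite and $\partial_n\varphi_1=1-n<0$.

For $x$ near $\bar x$, the choice $t=e_1$, $\mu=2x-ve_n$ satisfies (1). With $v=1$ it satisfies (3), since $A=n$ and $B=1$ at $\bar x$. With $v=(1-|x|^2+4nx_n)/(2n)$ it satisfies (4). In both cases $v>0$ and $\mu>0$ near $\bar x$.

Choose a small ball $U$ about $\bar x$, disjoint from $X$, on which these statements hold and $\partial_n\varphi_1<-1/2$. By Lemma 2.3 we may assume that $\varphi_1$ agrees on $U$ with a smooth strongly convex function $G$.

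Place a homothetic copy $K'$ of $K$ in $U$. Let $P\ge0$ be smooth, with bounded first and second derivatives and zero set $K'$. Let $\Theta\ge0$ be smooth, convex and non-decreasing, with $\Theta(z)=z$ for $z\ge1$. For small $\delta>0$, the function $f_2=\Theta(G+\delta P)$ is convex and non-negative. On $U$ it equals $\varphi_1+\delta P$ and satisfies $\partial_nf_2<0$.

Over $U$, condition (1) is impossible with $t=e_2$, since it would give $\mu_n=\partial_nf_2<0$. Thus feasibility requires $t_1>0$, and hence $x\in K'$. Conversely, every $x\in K'$ is feasible with $t=e_1$.

At any feasible point over $U$, the function $A+B$ is strictly convex and has a non-negative minimum at a point outside $X$. It is therefore positive on $X$, so $F>v$ there. Since $F\ge\varphi_1\ge|x|$ on $X$, problem (P) has a solution, and $v<v^*$. ∎

Taking $K$ to be a Cantor set gives uncountably many components of each feasible set that contain no optimal point.

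## 4. Special Cases

(1) A single ratio, as in Bector [3], and constant denominators, as in Tanimoto [15], both fall under Theorem 3.2(a). Thus spurious maxima occur in neither of the two theories that the duals of [4] combine.

(2) One variable and two ratios suffice. Consider
$$\min_{1/5\le x\le1}\ \max\Bigl\{\frac{1+x^2}{x},\ \frac{5-5x}{1}\Bigr\},$$
whose value is $2$. Near $x=1/3$, the first ratio is active exactly when $x\le1/3$.

In (D1), feasible points near $x=1/3$, $t=e_1$ have $\mu=0$ and $v=2x-5t_2/t_1$. This gives a spurious maximum of value $2/3$.

In (D2), evaluating $A+B$ at $1$ gives
$$t_1\bigl(v-2+(1-x)^2\bigr)=-t_2v-\tfrac45\mu_1,$$
where $\mu_1$ belongs to the constraint $x\ge1/5$. Hence $x=1/3$, $t=e_1$, $\mu=(0,8/9)$ is a spurious maximum of value $14/9$.

(3) For affine data, it is NP-hard to decide whether a given $t$ occurs in a feasible point of (D1), or of (D2). This is the question whether the inner supremum in the formulation of [4] is finite. The reduction is in the spirit of [12, 14].

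Given an instance of 3-SAT in $n$ variables, start from the problem of Theorem 3.3. For each clause, add the ratio $\varphi_0-(2+\sum\pm\xi_j)/20$ with denominator $x_n$, where the three signed terms correspond to its literals. This ratio is positive on $X$. By (10), at a point of $S$ it is at most $\varphi_0$ exactly when the sign vector of $\xi$ satisfies the clause. Every sign vector occurs at a vertex of $C$, and all vertices lie in $S$. So index $0$ is active somewhere exactly when the formula is satisfiable.

Now add $1-x_n$ to every ratio. This makes all numerators affine and preserves admissibility and $Y(x)$. Wherever index $0$ is active, $t=e_0$ is feasible. In (D1) take $v=4$ and $\mu=0$. In (D2) take $v=5$, with multiplier $1$ on $x_n\le1$ and the other multipliers zero.
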